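\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Var}{\mathsf{var}}
\newcommand{\MER}{\mathrm{MER}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}[1]{\widehat{#1}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Dimension-Free Minimum Excess Risk in Bayesian Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu and Raginsky bound the minimum excess risk (MER) of Bayesian learning by a conditional mutual information and by the estimation error of the model parameters. We determine how much these bounds lose in high dimensions, even when the loss is the least favorable one with values in $[0,1]$.
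In linear regression with $d$ features, $p$ responses and $n$ samples, the information bound is at least of order $\sqrt{dp/n}$. We show that the worst-case MER is of order $\min\{1,d\sqrt p/n\}$ when the signal strength is known, and of order $d/n$, uniformly in $p$, when the signal strength has a smooth prior. The upper and lower bounds are nonasymptotic and match up to constants.
For categorical data, we take an arbitrary nondegenerate i.i.d.\ prior on the coordinates and shrink it toward its mean by a random factor. As $n\to\infty$, the supremum of the MER over all dimensions and all losses converges to the mass of the largest atom of this factor. The limit is thus one for a deterministic factor and zero for every continuous one.
With infinitely many coordinates, we obtain models in which the MER decays exponentially, uniformly over bounded losses, although the conditional mutual information is infinite and the posterior predictive distribution is singular to the true one.
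\end{abstract}

\tableofcontents

\section{Introduction}

A Bayesian learner predicts $Y$ from an observation $X$ and data $Z^n$, all generated by a model with random parameters $W$. The minimum excess risk, introduced by Xu and Raginsky \cite{XR}, compares the best such learner with an omniscient one who knows $W$. For a loss $\ell$ with values in $[0,1]$, they prove \cite[Corollary~3]{XR} that
\begin{align}\label{eq:XR}
\MER_\ell\le\sqrt{\tfrac12 I(W;Y|X,Z^n)} .
\end{align}
Their second family of bounds \cite[Section~4]{XR} uses the minimum mean square error $R_2(W|Z^n)$, or a distance between the posterior predictive distribution and the true one. In each case, the MER is shown to be small because the model has been learned. This typically takes at least as many samples as there are parameters.

A particular loss may of course ignore most of the model. One might expect, however, that matching the omniscient learner under \emph{every} bounded loss does require learning the distribution of $Y$. We show that it does not. Under product priors, the number of samples needed can be the square root of the dimension of $Y$. If one scalar hyperparameter is given a continuous prior, the dependence on that dimension can disappear entirely.

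\subsection{Overview of the presentation}
Section~\ref{sec:model} defines the worst-case MER, denoted by $\MER^*$, as the supremum of $\MER_\ell$ over losses with values in $[0,1]$. Section~\ref{sec:product} treats $p$ independent copies of an arbitrary model and reduces the sample complexity to a quantity that involves one copy. For Bernoulli coordinates with ${\rm Beta}(\alpha,\alpha)$ priors, the sample complexity is of order $\sqrt p$ if $\alpha>1$ and $p^{1/(1+\alpha)}$ if $\alpha<1$, whereas \eqref{eq:XR} needs at least of order $p$ samples.

The main results are in Section~\ref{sec:hier}. For linear regression with $d$ features and $p$ responses, Theorem~\ref{th:reg} gives
\begin{align*}
\MER^*\asymp\min\Big\{1,\frac{d\sqrt p}{n}\Big\}\quad\text{(known signal strength)},\qquad
\MER^*\asymp\frac dn\quad\text{(smooth prior on it)} .
\end{align*}
In both cases $I(W;Y|X,Z^n)$ and $R_2(W|Z^n)$ are at least of order $dp/n$. For $p$ categorical coordinates with an arbitrary prior, shrunk toward its mean by a random factor $T$, Theorem~\ref{th:cat} gives
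\begin{align*}
\lim_{n\to\infty}\ \sup_{p}\ \MER^*=\max_t\PP[T=t] .
\end{align*}
Section~\ref{sec:ext} extends the analysis to the random effects model with both variances unknown, and to infinitely many coordinates, where $\MER^*$ can be exponentially small while $I(W;Y|X,Z^n)=\infty$. Section~\ref{sec:disc} discusses the scope of the results.

\subsection{Relation to existing works}
\subsubsection{Bounds on the MER}
Lower bounds on the MER were left open in \cite{XR}. Hafez-Kolahi et al.\ \cite{HMKS} obtained lower bounds proportional to the number of parameters divided by $n$, for losses whose excess risk dominates a squared distance between parameters. They asked whether the square root in \eqref{eq:XR} can be dropped. They also observed that, for a fixed loss, the conditional mutual information gives no lower bound, since the loss may ignore the uncertain part of $Y$. That example says nothing about the supremum over losses. In our models the supremum is smaller than the information itself, without the square root, by an unbounded factor.

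Gy\"orfi, Linder and Walk \cite{GLW} study excess risk uniformly over classes of losses and give sufficient conditions in terms of mutual information. Omanwar, Alajaji and Linder \cite{OAL} extend such bounds to other divergences. We are not aware of earlier dimension-free bounds for the worst-case MER, or of matching lower bounds.

\subsubsection{Comparison of experiments}
The worst-case MER is a prior-weighted deficiency in the sense of Le Cam \cite{LeCam,Torgersen}, and Lemma~\ref{lm:rand} is a form of his randomization criterion. Relations between deficiency and information measures are studied in \cite{Rag11}. On finite spaces, the multiplicativity behind Theorem~\ref{th:prod} is the classical case of a result of Berta and Tomamichel \cite[Proposition~2]{BT}. We prove both tools in the generality needed here, but do not claim them as new. The idea of averaging a bounded monotone function over a random perturbation, used in Lemma~\ref{lm:mono}, is familiar from perturbation arguments in high-dimensional inference \cite{Montanari}.

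\subsubsection{Sample amplification}
Axelrod et al.\ \cite{AGSV} showed that about $\sqrt p$ samples from a $p$-dimensional Gaussian with unknown mean suffice to produce a larger dataset that looks genuine, although learning the mean takes about $p$ samples. Our results for product priors are similar in spirit. Here the object being imitated is the parameter, jointly with one fresh sample.

\subsection{A note on notation}
We follow the notation of \cite{XR}. Spaces are standard Borel, losses are Borel functions, logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. The Hellinger affinity is $\rho(P,Q):=\int\sqrt{{\rm d}P\,{\rm d}Q}$. The positive constants $c$ and $C$ may change from line to line, and never depend on $n$, $d$, $p$ or the loss. We write $a\asymp b$ for $cb\le a\le Cb$.

\section{Model and definitions}\label{sec:model}
\subsection{Worst-case minimum excess risk}
The parameters $W$ are drawn from a prior. Given $W$, the samples $Z_i=(X_i,Y_i)$, $i=1,\ldots,n$, and the fresh pair $Z=(X,Y)$ are i.i.d. In unsupervised problems $X$ is absent. For a loss $\ell:\sY\times\mathsf A\to[0,1]$ and a random element $V$, the Bayes risk is $R_\ell(Y|V):=\inf_\psi\E[\ell(Y,\psi(V))]$, and
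\begin{align}
\MER_\ell:=R_\ell(Y|X,Z^n)-R_\ell(Y|X,W) .
\end{align}
We use two standard facts. First, $R_\ell(Y|V)$ is the expectation of the conditional Bayes envelope $\inf_a\E[\ell(Y,a)|V]$ (see \cite[Proposition~7.50]{BS} for the measurable selection). Second, $R_\ell(Y|V)\le R_\ell(Y|U)$ if $U-V-Y$ is a Markov chain. This is the data processing inequality \cite[Lemma~1]{XR}.

\begin{definition}
For random elements $V$ and $U$, each jointly distributed with $Y$, let
\begin{align}
\Delta(V;U):=\sup_{\ell}\big\{R_\ell(Y|V)-R_\ell(Y|U)\big\},
\end{align}
where the supremum is over all action spaces and all losses with values in $[0,1]$. The worst-case MER is $\MER^*:=\Delta(X,Z^n;X,W)=\sup_\ell\MER_\ell$.
\end{definition}
The loss in this supremum may depend on the model, the prior and the data size.

\subsection{Two general tools}
The following lemma is proved in Appendix~\ref{app:rand}.
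\begin{lemma}\label{lm:rand}
$\Delta(V;U)=\min\TV(P_{U,Y},P_{U',Y})$, where the minimum is over all $U'$ generated from $V$, that is, such that $U'-V-Y$ is a Markov chain.
\end{lemma}
Thus the learner does not need an estimate close to $W$. It needs a substitute that has nearly the right joint distribution with $Y$, and one substitute serves all losses.
As a special case, take $U=(V,T)$ and $U'=(V,T')$ with $T'$ drawn from $P_{T|V}$. Pinsker's inequality gives
\begin{align}\label{eq:pinsker}
\Delta(V;V,T)\le\sqrt{\tfrac12I(T;Y|V)} ,
\end{align}
which recovers \eqref{eq:XR} when $T=W$. We will apply \eqref{eq:pinsker} only to scalar hyperparameters.

For a real random variable $T$, let $\cQ(\eps):=\sup_t\PP[t\le T\le t+\eps]$ be its concentration function. As $\eps\downarrow0$, it decreases to $\cQ(0)=\max_t\PP[T=t]$.
\begin{lemma}\label{lm:mono}
If $r:\R\to[0,1]$ is nonincreasing and $\eps\ge0$, then $\E[r(T-\eps)-r(T)]\le\cQ(\eps)$.
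\end{lemma}
\begin{proof}
The expectation equals $\int_0^1\PP[T\in S_x]\,{\rm d}x$, where $S_x=\{t:r(t)\le x<r(t-\eps)\}$. If $t,t'\in S_x$, then $r(t)<r(t'-\eps)$, so $t'-\eps<t$. Hence $S_x$ has diameter at most $\eps$.
\end{proof}
When $r$ is defined only on an interval, we extend it by its values at the endpoints.

\section{Bounds under product priors}\label{sec:product}
Take any unsupervised model, which we call the one-coordinate model, and define
\begin{align}
\rho_n:=\sup\rho(P_{W,Y},P_{W',Y}),
\end{align}
where the supremum is over all $W'$ generated from $Z^n$. The $p$-fold product of the model consists of $p$ independent copies of $(W,Z^n,Y)$. A loss for the product may couple the coordinates arbitrarily.

\begin{theorem}\label{th:prod}
For the $p$-fold product of any model,
\begin{align}
1-\rho_n^p\le\MER^*\le\sqrt{1-\rho_n^{2p}} .
\end{align}
\end{theorem}
\begin{proof}
By Lemma~\ref{lm:rand} and the inequalities $1-\rho\le\TV\le\sqrt{1-\rho^2}$, it suffices to show that the largest affinity in the product model is $\rho_n^p$. Product kernels approach this value. For the converse we use
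\begin{align}\label{eq:var}
-2\log\rho(P,Q)=\min_{S}\big\{\KL(S\|P)+\KL(S\|Q)\big\}.
\end{align}
This holds because the expression in braces equals $2\KL(S\|S^*)-2\log\rho(P,Q)$, where $S^*\propto\sqrt{{\rm d}P\,{\rm d}Q}$.

In this proof, let $V$, $W$ and $Y$ denote the data, parameters and fresh sample of the product model, and let subscripts denote coordinates. Fix a kernel $\kappa_{W|V}$ with positive affinity, and set $Q=P_V\kappa_{W|V}P_{Y|V}$. Let $S_{W,Y}$ attain \eqref{eq:var} for the pair $(P_{W,Y},Q_{W,Y})$, and extend it to $S=S_{W,Y}Q_{V|W,Y}$. Define $Q^j=P_{V_j}S_{W_j|V_j}P_{Y_j|V_j}$. Then
\begin{align}
\KL(S_{W,Y}\|Q_{W,Y})=\KL(S\|Q)
&\ge\KL(S_V\|P_V)+\E_S\big[\KL(S_{Y|V,W}\|P_{Y|V})\big]\label{eq:p1}\\
&\ge\sum_{j=1}^p\Big(\KL(S_{V_j}\|P_{V_j})+\E_S\big[\KL(S_{Y_j|V_j,W_j}\|P_{Y_j|V_j})\big]\Big)\label{eq:p2}\\
&\ge\sum_{j=1}^p\KL(S_{W_j,Y_j}\|Q^j_{W_j,Y_j}),\label{eq:p3}
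\end{align}
where \eqref{eq:p1} drops one term of the chain rule; \eqref{eq:p2} uses superadditivity with respect to the product measures $P_V$ and $P_{Y|V}$, followed by convexity; and \eqref{eq:p3} holds because the $j$th summand in \eqref{eq:p2} equals $\KL(S_{V_j,W_j,Y_j}\|Q^j)$.
Superadditivity also gives $\KL(S_{W,Y}\|P_{W,Y})\ge\sum_j\KL(S_{W_j,Y_j}\|P_{W_j,Y_j})$. Each $Q^j$ is admissible in the definition of $\rho_n$. Adding the two bounds and applying \eqref{eq:var} in each coordinate yields $-2\log\rho(P_{W,Y},Q_{W,Y})\ge-2p\log\rho_n$.
\end{proof}

\paragraph{Example: Bernoulli coordinates}\mbox{}

\noindent Let the one-coordinate model be $W\sim{\rm Beta}(\alpha,\alpha)$ and $Y\sim{\rm Bernoulli}(W)$.
\begin{corollary}\label{co:beta}
Let $\alpha\ne1$ and $\bar\alpha=\min\{\alpha,1\}$. For all $n,p\ge1$, with constants depending only on $\alpha$,
\begin{align}
1-\exp\Big(-\frac{cp}{n^{1+\bar\alpha}}\Big)\le\MER^*\le C\sqrt{\frac{p}{n^{1+\bar\alpha}}},
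\qquad\text{while}\qquad I(W;Y|Z^n)\ge\frac{cp}{n}.
\end{align}
\end{corollary}
\begin{proof}
We work in one coordinate and put $\eps=\alpha/(n+2\alpha)$. The mean posterior variance of $W$ is $\eps/(4\alpha+2)$, which gives the information bound by Pinsker's inequality. By Theorem~\ref{th:prod}, it remains to show that $1-\rho_n\asymp\eps^{1+\bar\alpha}$.

A posterior sample $W'$ has law $P_W$, and $\PP[Y=1|W'=w]=\bar w:=(nw+\alpha)/(n+2\alpha)$. Since $|\bar w-w|\le\eps\le\bar w$, the symmetry of the prior gives
\begin{align}
1-\rho_n\le\E\big[(\sqrt W-\sqrt{\bar W})^2\big]\le\eps^2\,\E\Big[\frac1{W+\eps}\Big]\le C\eps^{1+\bar\alpha}.
\end{align}
Conversely, the loss $(y-a)^2$ with $a\in[0,1]$ has MER $\eps/(4\alpha+2)$. Theorem~\ref{th:prod} with $p=1$ then gives $1-\rho_n^2\ge c\eps^2$, which settles the case $\alpha>1$.

For $\alpha<1$, take any $W'$ generated from $Z^n$. The predictive probability of $Y=1$ is always at least $\eps$, so $\tilde w:=\PP[Y=1|W'=w]\ge\eps$. Let $a(w)$ be the affinity of the Bernoulli laws with biases $w$ and $\tilde w$. By the Cauchy--Schwarz inequality, $\rho(P_{W,Y},P_{W',Y})^2\le\E[a(W)^2]$. For $w\le\eps/4$,
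\begin{align}
1-a(w)^2=\big(\sqrt{\tilde w(1-w)}-\sqrt{w(1-\tilde w)}\big)^2\ge\eps/8 .
\end{align}
Hence $1-\rho_n^2\ge(\eps/8)\PP[W\le\eps/4]\ge c\eps^{1+\alpha}$.
\end{proof}

Theorem~\ref{th:prod} also shows that product priors never give a nontrivial dimension-free bound. Unless the one-coordinate MER is zero for every loss, $\MER^*\to1$ as $p\to\infty$ with $n$ fixed.

\section{Bounds under hierarchical priors}\label{sec:hier}
We now let the coordinates share a random signal strength $T$ that does not affect the marginal distribution of $Y$. The upper bounds have three steps. First, a learner who knows $T$ can imitate \emph{exactly} an omniscient learner in a model with slightly smaller signal strength. Because the imitation is exact, no error accumulates over the coordinates. Second, the omniscient risk is bounded and monotone in the signal strength, so Lemma~\ref{lm:mono} controls the average cost of this decrease. Third, the cost of not knowing $T$ is bounded uniformly in the dimension.

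\subsection{Linear regression with vector response}\label{sec:reg}
Let the feature vector $\phi(X)\in\R^d$ satisfy $\|\phi(X)\|=1$ and $\E[\phi(X)\phi(X)^\top]=\Id_d/d$. Given $T$, let $B\in\R^{d\times p}$ have i.i.d.\ $\cN(0,T)$ entries, and let
\begin{align}
Y=B^\top\phi(X)+\sqrt{1-T}\,N,\qquad N\sim\cN(0,\Id_p),
\end{align}
where $X$, $N$ and $W=(B,T)$ are independent. Thus $T$ is the fraction of the variance explained by the features. We take $T=\frac12+s\xi$, where $\xi$ has a fixed density $f\in C^2(\R)$ supported in $[-1,1]$. The choice $s=0$ is the usual model with a Gaussian prior and known noise variance.

\begin{theorem}\label{th:reg}
Let $n\ge2d$, and let $s=0$ or $\frac1{4\sqrt p}\le s\le\frac14$. Then, with constants depending only on $f$,
\begin{align}\label{eq:reg}
\MER^*\asymp\min\Big\{1,\ \frac{d}{n\,(s+p^{-1/2})}\Big\}.
\end{align}
In particular, $\MER^*\asymp d/n$ for all $p\ge1$ when $s=\frac14$. In all cases,
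\begin{align}\label{eq:reginfo}
I(W;Y|X,Z^n)\ge\frac{dp}{48n}\qquad\text{and}\qquad R_2(W|Z^n)\ge\frac{dp}{24n}.
\end{align}
\end{theorem}
\begin{proof}
Fix a loss $\ell$. Let $(\beta_t)$ be a standard Brownian motion in $\R^p$, and set $r(t):=R_\ell(\beta_1|\beta_t)$ for $t\in[0,1]$. By data processing, $r$ is nonincreasing. With $\Phi=[\phi(X_1),\ldots,\phi(X_n)]$ and $\phi=\phi(X)$, define
\begin{align}
u:=\phi^\top(\Id_d+\Phi\Phi^\top)^{-1}\phi,\qquad
v:=\phi^\top\Big(\frac{\Id_d}{T}+\frac{\Phi\Phi^\top}{1-T}\Big)^{-1}\phi .
\end{align}
Given $(X,W)$, the response is $\cN(M,(1-T)\Id_p)$, and its mean $M=B^\top\phi$ is $\cN(0,T\Id_p)$ given $(X,T)$. Given $(X,Z^n,T)$, the response is $\cN(\wh M,(1-T+v)\Id_p)$, and its mean $\wh M$ is $\cN(0,(T-v)\Id_p)$ given $(X,X^n,T)$. Therefore
\begin{align}\label{eq:shift}
R_\ell(Y|X,W)=\E[r(T)],\qquad R_\ell(Y|X,Z^n,T)=\E[r(T-v)] .
\end{align}
The variable $u$ is independent of $T$, and
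\begin{align}\label{eq:u}
\frac u4\le v\le u\le1,\qquad \log\Big(1+\frac v{1-T}\Big)\ge\frac u4,\qquad \E[u]\le\frac{2d}n,\qquad \PP\Big[u\ge\frac d{3n}\Big]\ge\frac12 .
\end{align}
The first two claims follow from $T\in[\frac14,\frac34]$ and $\log(1+u/3)\ge u/4$. For the third, note that
\[
\frac u2\le\frac u{1+u}=\phi^\top(\Id_d+\Phi\Phi^\top+\phi\phi^\top)^{-1}\phi .
\]
The right side is one of $n+1$ exchangeable terms whose sum is at most $d$. For the fourth, apply Markov's inequality to $1/u\le\phi^\top(\Id_d+\Phi\Phi^\top)\phi$, where the right side has mean $1+n/d\le3n/(2d)$.

\smallskip\noindent\emph{Information and estimation error.}
By \eqref{eq:u}, $\E[u]\ge d/(6n)$, and
\[
I(W;Y|X,Z^n)\ge I(B;Y|X,Z^n,T)=\frac p2\,\E\Big[\log\Big(1+\frac v{1-T}\Big)\Big]\ge\frac p8\,\E[u].
\]
Given $(Z^n,T)$, the covariance of each column of $B$ has trace at least $v$, so $R_2(W|Z^n)\ge p\E[u]/4$. This proves \eqref{eq:reginfo}.

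\smallskip\noindent\emph{Lower bound.}
Take $\ell(y,a)=\I\{\log\|y-a\|^2>\tau\}$ with $a\in\R^p$. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure \cite{Anderson}. Hence $r(t)=\PP[\log(1-t)+\log\chi^2_p>\tau]$. Let $L=\log(1-T)+\log\chi_p^2$, with an independent chi-square variable, and let $\delta=d/(12n)$. By data processing, \eqref{eq:shift} and \eqref{eq:u},
\begin{align}\label{eq:ball}
\MER_\ell\ge\PP\Big[L\le\tau<L+\log\Big(1+\frac v{1-T}\Big)\Big]\ge\frac12\PP[L\le\tau<L+\delta].
\end{align}
The standard bounds $0\le\log x-\psi(x)\le1/x$ and $\psi'(x)\le1/x+1/x^2$ for the digamma function give
\begin{align}\label{eq:chi}
\big|\E[\log(\chi^2_m/m)]\big|\le\frac2m,\qquad\Var[\log\chi_m^2]\le\frac6m\qquad(m\ge1).
\end{align}
So the standard deviation of $L$ is at most $4w$, where $w=s+p^{-1/2}$, and $|L-\E L|\le8w$ with probability at least $3/4$. Averaging \eqref{eq:ball} over $\tau\in[\E L-8w,\E L+8w+\delta]$ gives
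\[
\MER^*\ge\frac38\cdot\frac{\delta}{16w+\delta},
\]
which is the lower bound in \eqref{eq:reg}.

\smallskip\noindent\emph{Upper bound for $s=0$.}
Here $T=1/2$ and $v=u/2$. Given $\beta_1$, the vector $\beta_t$ is $\cN(t\beta_1,t(1-t)\Id_p)$. For fixed $u\le1/2$, the KL divergence from the law of $(\beta_{(1-u)/2},\beta_1)$ to that of $(\beta_{1/2},\beta_1)$ is therefore
\[
\frac p2\big(-u^2-\log(1-u^2)\big)+\frac{pu^2}2\le pu^2 .
\]
Lemma~\ref{lm:rand} and Pinsker's inequality give $r(T-v)-r(T)\le2\sqrt p\,u$. This is trivially true for $u>1/2$ as well. Hence $\MER_\ell\le4d\sqrt p/n$.

\smallskip\noindent\emph{Upper bound for $s>0$.}
We have
\begin{align}
\MER_\ell&\le\Delta(X,Z^n;X,Z^n,T)+\E[r(T-u)-r(T)]\label{eq:r1}\\
&\le\frac{Cd}n+\frac{\|f\|_\infty}{s}\,\E[u],\label{eq:r2}
\end{align}
where \eqref{eq:r1} follows from \eqref{eq:shift} and $v\le u$; and \eqref{eq:r2} follows from Lemma~\ref{lm:noise} below and from Lemma~\ref{lm:mono} applied conditionally on $u$. Since $s\le1/4$ and $s+p^{-1/2}\le5s$, the claim follows from \eqref{eq:u}.
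\end{proof}

It remains to bound the cost of not knowing $T$. The sensitivity of the model to $T$ grows with $p$, but so does the accuracy with which $T$ can be estimated, and the two effects cancel.

\begin{lemma}\label{lm:noise}
If $n\ge2d$ and $\frac1{4\sqrt p}\le s\le\frac14$, then $\Delta(X,Z^n;X,Z^n,T)\le Cd/n$.
\end{lemma}
\begin{proof}
Condition on $(X,X^n)$. Multiply the $n\times p$ response matrix by an orthogonal matrix whose last $n-d$ rows annihilate $\Phi^\top$, and call the first $d$ rows of the result $H$. The other $m=(n-d)p$ entries are $\sqrt{1-T}$ times i.i.d.\ standard normal variables that are independent of $(T,H,Y)$.

Let $\Lambda=\log(1-T)$. The conditional law of $Y$ given $(Z^n,T)$ depends only on $(\Lambda,H)$. The logarithm of the mean square of the other $m$ entries is computable from the data. It equals $\Lambda+\eta$, where $\eta\sim\log(\chi_m^2/m)$ is independent of $(\Lambda,H,Y)$. By Lemma~\ref{lm:rand}, it suffices to bound the total variation distance between the laws of $(\Lambda+\eta,H,Y)$ and $(\Lambda,H,Y)$.

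The second triple has density $q(\lambda,z)=\pi(\lambda)\gamma_\lambda(z)$. Here $\pi$ is the density of $\Lambda$. It is twice continuously differentiable, with $\|\pi'\|_1\le C/s$ and $\|\pi''\|_1\le C/s^2$. The factor $\gamma_\lambda$ is a centered Gaussian density in dimension $k=(d+1)p$. Its covariance is $(1-e^\lambda)A+e^\lambda\Id_k$, where $A\succeq0$ does not depend on $\lambda$.

In an eigenbasis of $A$, the variances are $\nu_i(\lambda)=(1-e^\lambda)a_i+e^\lambda$. On the support of $\pi$ we have $e^\lambda\in[\frac14,\frac34]$, so $|\nu_i'|=|\nu_i''|\le3\nu_i$. The variables $g_i=z_i/\sqrt{\nu_i}$ are i.i.d.\ standard normal under $\gamma_\lambda$, and
\begin{align}
\partial_\lambda\log\gamma_\lambda=\sum_{i=1}^k\frac{\nu_i'}{2\nu_i}(g_i^2-1),\qquad
|\partial_\lambda^2\log\gamma_\lambda|\le C\sum_{i=1}^k(1+g_i^2).
\end{align}
It follows that $\|\partial_\lambda\gamma_\lambda\|_1\le C\sqrt k$ and $\|\partial^2_\lambda\gamma_\lambda\|_1\le Ck$. Since $1/s\le4\sqrt k$, both $\|\partial_\lambda q\|_1$ and $\|\partial_\lambda^2q\|_1$ are at most $Ck$. Taylor's formula and \eqref{eq:chi} now give
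\begin{align}
\int\big|\E[q(\lambda-\eta,z)]-q(\lambda,z)\big|\,{\rm d}\lambda\,{\rm d}z
\le|\E\eta|\,\|\partial_\lambda q\|_1+\frac{\E[\eta^2]}2\,\|\partial_\lambda^2q\|_1\le\frac{Ck}m .
\end{align}
Finally, $k/m=(d+1)/(n-d)\le4d/n$.
\end{proof}

\subsection{Categorical data with an arbitrary prior}\label{sec:cat}
The identity \eqref{eq:shift} relies on Gaussian conjugacy. We now show that dimension-free convergence needs neither conjugacy nor smoothness of the prior.

Let $G$ be any distribution on the probability simplex over a finite alphabet, other than a point mass. After removing unused letters, its mean $\mu$ has positive entries. Let $\Theta_1,\ldots,\Theta_p$ be i.i.d.\ from $G$. Let $T$ be independent of them, with an arbitrary distribution on an interval $[t_0,t_1]\subset(0,1)$. The problem is unsupervised. Given $W=(T,\Theta_1,\ldots,\Theta_p)$, the coordinates of a sample are independent, and the $j$th has law $K_{T,\Theta_j}$, where
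\begin{align}
K_{t,\theta}:=\mu+t(\theta-\mu).
\end{align}
All entries of $K_{T,\Theta_j}$ are at least $\kappa:=(1-t_1)\min_y\mu(y)$. For any probability vector $P$ and any $t\in[t_0,t_1]$, Pinsker's inequality and the $\chi^2$ bound give
\begin{align}\label{eq:klquad}
\tfrac12\|P-K_{t,\theta}\|^2\le\KL(P\|K_{t,\theta})\le\kappa^{-1}\|P-K_{t,\theta}\|^2 .
\end{align}
In this subsection, constants depend only on $(G,t_0,t_1)$.

\subsubsection{Exact imitation of a weaker signal}
Consider one coordinate with $T=t$ fixed. Write $\Theta$ for its parameter, $V$ for its $n$ observations, and $\wh\Theta=\E[\Theta|V]$. Let $\mathsf L$ be the linear span of ${\rm supp}\,G-\mu$. Let $2\lambda>0$ be the smallest eigenvalue of the covariance of $\Theta$ on $\mathsf L$.

A posterior sample has the right marginal distribution, but a slightly wrong relation to the fresh observation. The next lemma removes this error exactly, at the price of a slightly weaker signal.

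\begin{lemma}\label{lm:exact}
Suppose that $\E[\|\wh\Theta-\theta\|^2\,|\,\Theta=\theta]\le\eta^2$ for all $\theta\in{\rm supp}\,G$, and that $\gamma:=2\eta/\lambda\le1$. Then one can generate $\Theta'$ from $V$ so that the joint law of $\Theta'$ and the fresh observation is $G({\rm d}\theta)K_{(1-\gamma)t,\theta}(y)$.
\end{lemma}
\begin{proof}
Let $b(\theta)=\E[\wh\Theta|\Theta=\theta]-\theta$. On the support of $G$ we have $b(\theta)\in\mathsf L$ and $\|b(\theta)\|\le\eta$, and $\int b\,{\rm d}G=0$. Let $\Sigma$ be the covariance of $\wh\Theta$ on $\mathsf L$. It differs from the covariance of $\Theta$ by a positive semidefinite matrix of trace $\E\|\Theta-\wh\Theta\|^2\le\eta^2\le\lambda$. So its eigenvalues are at least $\lambda$. Draw $\Theta'$ from
\begin{align}\label{eq:kernel}
(1-\gamma)P_{\Theta|V}({\rm d}\theta)+\Big(\gamma-(1-\gamma)\big\langle\Sigma^{-1}(\wh\Theta-\mu),b(\theta)\big\rangle\Big)G({\rm d}\theta).
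\end{align}
The inner product is at most $\sqrt2\eta/\lambda\le\gamma$ in absolute value and integrates to zero against $G$. Hence \eqref{eq:kernel} is a probability measure.

Given $V$, the fresh observation has law $K_{t,\wh\Theta}$. The joint law is thus obtained by multiplying \eqref{eq:kernel} by $\mu+t(\wh\Theta-\mu)$ and averaging over $V$. By Bayes' rule, the first term contributes
\[
(1-\gamma)\big(\mu+t(\theta+b(\theta)-\mu)\big)\,G({\rm d}\theta).
\]
Since $\wh\Theta-\mu$ has mean zero and covariance $\Sigma$, the second term contributes
\[
\big(\gamma\mu-(1-\gamma)t\,b(\theta)\big)\,G({\rm d}\theta).
\]
The terms containing $b$ cancel, and the sum is $\big(\mu+(1-\gamma)t(\theta-\mu)\big)G({\rm d}\theta)$.
\end{proof}

To quantify $\eta$, let $g(h):=\inf_{\theta\in{\rm supp}\,G}G\{\theta':\|\theta'-\theta\|\le h\}$. By compactness, $g(h)>0$ for all $h>0$. Consequently
\begin{align}\label{eq:epsn}
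\eps_n:=\inf_{h>0}\Big(h^2+\frac{1+\log(1/g(h))}n\Big)^{1/2}\longrightarrow0\quad\text{as }n\to\infty .
\end{align}
Lemma~\ref{lm:conc} in Appendix~\ref{app:conc} shows that one can take $\eta=C\eps_n$ for all $t\in[t_0,t_1]$.

\subsubsection{The cost of not knowing the signal strength}
The data may carry an amount of information about $T$ that grows with $p$. However, this growth is confined to the first two samples.

\begin{lemma}\label{lm:info}
For all $p\ge1$ and $n\ge4$, there is an integer $i\in[n/2,n)$ with $I(T;Y|Z^i)\le C(\log n)/n$.
\end{lemma}
\begin{proof}
Let $J=\lfloor\sqrt{np}\,T\rfloor$. By the chain rule,
\begin{align}\label{eq:chain}
\sum_{i=2}^{n-1}I(T;Y|Z^i)=I(T;Z^n|Z^2)\le H(J|Z^2)+I(T;Z^n|J).
\end{align}
If $|t-t'|\le1/\sqrt{np}$, then data processing and \eqref{eq:klquad} give
\[
\KL(P_{Z^n|t}\|P_{Z^n|t'})\le np\,\E\big[\KL(K_{t,\Theta}\|K_{t',\Theta})\big]\le2/\kappa .
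\]
Hence $I(T;Z^n|J)\le2/\kappa$.

Given $T$, the fraction of coordinates on which $Z_1$ and $Z_2$ agree is an average of $p$ i.i.d.\ indicators with mean $\|\mu\|^2+T^2\,\E\|\Theta-\mu\|^2$. This function of $T$ has a Lipschitz inverse on $[t_0,t_1]$. So there is an estimate $\wh T(Z^2)$ with $\E|\wh T-T|\le C/\sqrt p$. The integer $J-\lfloor\sqrt{np}\,\wh T\rfloor$ then has mean absolute value at most $C\sqrt n$. An integer variable with mean absolute value at most $a$ has entropy at most $\log(1+a)+2$, so $H(J|Z^2)\le\frac12\log n+C$.

The sum in \eqref{eq:chain} is thus at most $C\log n$. Choose the smallest of its terms with $i\ge n/2$.
\end{proof}

\subsubsection{Lower bounds via threshold losses}
Let $\ell_0$ be a one-coordinate loss with values in $[0,1]$. For $T=t$, let $e(t)$ be its Bayes risk given $\Theta$, and let $e_n(t)\ge e(t)$ be its Bayes risk given $V$.

\begin{lemma}\label{lm:thresh}
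If $\PP[e(T)=\tau]=0$, then $\liminf_{p\to\infty}\MER^*\ge\PP[e(T)<\tau<e_n(T)]$.
\end{lemma}
\begin{proof}
Take $\ell(y,a)=\I\{\frac1p\sum_{j=1}^p\ell_0(y_j,a_j)>\tau\}$. Let the omniscient learner act within $1/p$ of optimally in each coordinate. Chebyshev's inequality gives $\limsup_pR_\ell(Y|W)\le\PP[e(T)>\tau]$.

Given $(Z^n,T)$, the coordinates of $Y$ are independent. So for every action, the average loss has conditional variance at most $1/p$. Its conditional mean is at least the average of the $p$ conditional Bayes envelopes of $\ell_0$, which converges to $e_n(T)$ by the law of large numbers. Hence $\liminf_pR_\ell(Y|Z^n,T)\ge\PP[e_n(T)>\tau]$. Subtract the two bounds and use $R_\ell(Y|Z^n)\ge R_\ell(Y|Z^n,T)$.
\end{proof}

\subsubsection{The limit of the worst-case MER}
\begin{theorem}\label{th:cat}
For every $G$ and every distribution of $T$ as above, and for all $n\ge4$,
\begin{align}\label{eq:cat}
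\cQ(0)\le\sup_{p\ge1}\MER^*\le\cQ(C\eps_n)+C\sqrt{\frac{\log n}n}.
\end{align}
Consequently,
\begin{align}
\lim_{n\to\infty}\ \sup_{p\ge1}\ \MER^*=\max_t\PP[T=t].
\end{align}
In contrast, $\sup_pI(W;Y|Z^n)=\infty$ for every $n$.
\end{theorem}
\begin{proof}
Fix $p$ and $\ell$. For $t\in[0,1]$, let $r(t)$ be the Bayes risk given $(\Theta_1,\ldots,\Theta_p)$ in the model with signal strength $t$. For $t'<t$, replace each $\Theta_j$ independently, with probability $1-t'/t$, by a fresh draw from $G$. This turns the joint law of the parameters and $Y$ at strength $t$ into their joint law at strength $t'$. By data processing, $r$ is nonincreasing.

Take $i$ from Lemma~\ref{lm:info}. Since $\eps_i\le\sqrt2\eps_n$, Lemma~\ref{lm:exact} applies to $i$ samples with $\gamma=C\eps_n$ once $n$ exceeds a constant. For smaller $n$ the upper bound in \eqref{eq:cat} is trivial after enlarging $C$. We have
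\begin{align}
\MER_\ell&\le\Delta(Z^i;Z^i,T)+R_\ell(Y|Z^i,T)-\E[r(T)]\label{eq:c1}\\
&\le C\sqrt{(\log n)/n}+\E\big[r((1-\gamma)T)-r(T)\big]\label{eq:c2}\\
&\le C\sqrt{(\log n)/n}+\cQ(\gamma),\label{eq:c3}
\end{align}
where \eqref{eq:c1} uses $R_\ell(Y|Z^n)\le R_\ell(Y|Z^i)$; \eqref{eq:c2} follows from \eqref{eq:pinsker} and from Lemma~\ref{lm:exact} applied independently in each coordinate; and \eqref{eq:c3} follows from $(1-\gamma)T\ge T-\gamma$ and Lemma~\ref{lm:mono}.

For the lower bound, take the loss $\ell_0(y,a)=\frac12\|\delta_y-a\|^2$, where $a$ lies in the simplex and $\delta_y$ is the vertex corresponding to $y$. Then $e_n(t)-e(t)=\frac12t^2\,\E\|\Theta-\wh\Theta\|^2$. This is positive, because all likelihoods are positive and so every posterior is equivalent to $G$. Given any $t\in[t_0,t_1]$, choose $\tau\in(e(t),e_n(t))$ that is not an atom of $e(T)$. Lemma~\ref{lm:thresh} gives $\sup_p\MER^*\ge\PP[T=t]$.

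Finally, \eqref{eq:klquad} gives $I(W;Y|Z^n)\ge I(W;Y|Z^n,T)\ge p\,\E[e_n(T)-e(T)]$, which is unbounded in $p$.
\end{proof}

\paragraph{Example: uniform priors}\mbox{}

\noindent The dimension-free rate need not be $1/n$, as it was for Gaussian data. In the following example the dimension can be removed from the bound, but the exponent $1/2$ cannot be improved.

\begin{corollary}\label{co:unif}
Let the alphabet be binary, let $G$ be uniform, and let $T$ be uniform on $[\frac14,\frac34]$. For all $n\ge4$,
\begin{align}
\frac1{80\sqrt n}\le\sup_{p\ge1}\MER^*\le C\sqrt{\frac{\log n}n}.
\end{align}
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{th:cat}, since $\cQ(\eps)\le2\eps$ and $g(h)\ge ch$ for $h\le1$.

For the lower bound, let $h=1/(16\sqrt n)$ and $x=\frac34-h$. Take two actions, with $\ell_0(y,0)=(1-x)y$ and $\ell_0(y,1)=x(1-y)$. At strength $t$, the bias of a coordinate is uniform on $[\frac{1-t}2,\frac{1+t}2]$, and the advantage of action $1$ is the bias minus $x$. Thus
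\begin{align}\label{eq:et}
e(t)=\frac{1-x}2-\frac1{2t}\Big(h+\frac{t-1/2}2\Big)_+^2 .
\end{align}
This function is constant up to $\frac12-2h$ and strictly decreasing afterwards. So $\tau=e(\frac12)$ is not an atom of $e(T)$.

For $0\le z\le h$, the laws of $n$ observations with biases $x+z$ and $x-z$ have KL divergence at most $\frac{16}3n(2h)^2=\frac1{12}$. So the two error probabilities of any test between them sum to at least $1/2$. A wrong action costs $z$ under either bias. Therefore, for $t\ge1/2$,
\[
e_n(t)-e(t)\ge\frac1t\int_0^h\frac z2\,{\rm d}z\ge\frac{h^2}4 .
\]
For $t\in(\frac12,\frac12+\frac h{10}]$, \eqref{eq:et} gives $0<\tau-e(t)\le h^2/5$, and hence $e(t)<\tau<e_n(t)$. This interval has probability $h/5$, and Lemma~\ref{lm:thresh} completes the proof.
\end{proof}

\section{Extensions}\label{sec:ext}
\subsection{Unknown total variance}
In Section~\ref{sec:reg}, the signal and noise variances add up to one. We now consider the one-way random effects model, in which both are unknown. Given $(T,S)$, let $B\sim\cN(0,T\Id_p)$. Given $W=(B,T,S)$, let the samples be $\cN(B,S\Id_p)$.

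\begin{theorem}\label{th:re}
If $(T,S)$ has a $C^2$ density with compact support in $(0,\infty)^2$, then $\MER^*\asymp1/n$ for all $n\ge2$ and $p\ge1$, with constants depending only on this density.
\end{theorem}
\begin{proof}
Let $\bar Z$ be the sample mean and $b=nT/(nT+S)$. Given $(Z^n,S,T)$, the fresh sample is $\cN(b\bar Z,S(1+b/n)\Id_p)$. We reveal $S$, $T$ and $B$ in turn, and show that each lowers the Bayes risk by at most $C/n$.

For $S$, apply the proof of Lemma~\ref{lm:noise} with $\Lambda=\log S$, $k=2p$ and $m=(n-1)p$ to the joint density of $(T,\Lambda,H,Y)$, and then integrate out $T$. The variances are now $\nu_i=Ta_i+e^\lambda$, so $|\nu_i'|=|\nu_i''|\le\nu_i$. The resulting bound is $Ck/m\le C/n$.

For $T$, let $\wh T$ be $\|Z_1\|^2/p-S$, clipped to a compact interval in $(0,\infty)$ containing the support of $T$. Then $\E[(\wh T-T)^4]\le C/p^2$. The information $I(T;Y|Z^n,S)$ is at most the mean KL divergence from the predictive law above to the same law with $\wh T$ in place of $T$. Since $|\partial b/\partial T|\le C/n$, the Cauchy--Schwarz inequality gives
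\[
I(T;Y|Z^n,S)\le\frac C{n^2}\,\E\big[(\wh T-T)^2(\|\bar Z\|^2+p)\big]\le\frac C{n^2}.
\]
Now apply \eqref{eq:pinsker}.

For $B$, let $r_\sigma(t)=R_\ell(\beta_\sigma|\beta_t)$ for $0\le t\le\sigma$. As in \eqref{eq:shift}, the decrease in risk is $\E[r_{T+S}(T-Sb/n)-r_{T+S}(T)]$. Here $Sb/n\le C/n$, and $(T+S,T)$ has a bounded density with bounded support. Lemma~\ref{lm:mono}, applied conditionally on $T+S$, bounds the expectation by $C/n$.

For the lower bound, the first inequality in \eqref{eq:ball} holds with $L=\log S+\log\chi_p^2$ and with the shift $\log(1+b/n)\ge c/n$. The variance of $L$ is bounded uniformly in $p$, so averaging over $\tau$ as before gives $\MER^*\ge c/n$.
\end{proof}

Some condition on the joint prior is necessary. Suppose that $T=1$ and that $S\in[\frac14,\frac34]$ has any distribution, so that the loss can read $S$ off $\|Y\|$. Take
\[
\ell(y,a)=\I\big\{\|a\|^2-2\langle y,a\rangle>-(1-\delta)p\big\},\qquad\delta=\frac1{8n+2}.
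\]
The action $a=B$ has vanishing risk as $p\to\infty$. Given $(Z^n,S)$, the statistic $\|a\|^2-2\langle Y,a\rangle$ has mean $\|a-b\bar Z\|^2-\|b\bar Z\|^2$ and variance at most $C\|a\|^2$. Moreover, $\|b\bar Z\|^2/p\to b\le1-2\delta$. Chebyshev's inequality, applied uniformly in $a$, shows that $\MER_\ell\to1$ as $p\to\infty$.

\subsection{Infinitely many coordinates}
The models of Section~\ref{sec:hier} are well defined for $p=\infty$. The separation then occurs within a single model.

\begin{theorem}\label{th:inf}
Let $p=\infty$.
\begin{enumerate}
\item In the regression model with $s=\frac14$, we have $\MER^*\asymp d/n$ for $n\ge2d$.
\item In the categorical model, if $G$ has finite support and $T$ has a bounded density, then $\MER^*\le Ce^{-cn}$ for $n\ge2$, with constants depending on the model.
\end{enumerate}
In both cases, for all such $n$, the distributions $P_{Y|X,W}$ and $P_{Y|X,Z^n}$ are almost surely mutually singular, and $I(W;Y|X,Z^n)=\infty$.
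\end{theorem}
\begin{proof}
By the strong law of large numbers, the estimates in Lemmas~\ref{lm:noise} and~\ref{lm:info} converge to the true values as the number of coordinates grows. So $T$ is almost surely a function of the data.

In the regression model, \eqref{eq:shift} holds with a sequence of independent scalar Brownian motions. Lemma~\ref{lm:mono} and \eqref{eq:u} give the upper bound. The lower bound in Theorem~\ref{th:reg} was proved for a learner who knows $T$, and the coordinates are independent given $(T,X,X^n)$. So its case $p=1$ applies to a loss that depends on the first coordinate only.

In the categorical model, the posterior mass of $\theta'\ne\theta$ is at most the square root of the posterior odds of $\theta'$ against $\theta$. Given $\Theta=\theta$, its mean is therefore at most
\[
\sqrt{G(\theta')/G(\theta)}\;\rho(K_{t,\theta},K_{t,\theta'})^n\le Ce^{-cn},
\]
uniformly in $t\in[t_0,t_1]$. For $n$ larger than a constant, Lemma~\ref{lm:exact} thus applies with $\gamma=Ce^{-cn}$. As in \eqref{eq:c1}--\eqref{eq:c3}, but with no cost for learning $T$, we get $\MER^*\le\cQ(\gamma)\le Ce^{-cn}$.

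In both models, $P_{Y|X,W}$ and $P_{Y|X,Z^n}$ are product measures. Given $(T,X,X^n)$, their coordinatewise affinities are i.i.d.\ and are less than one with positive probability. The product of these affinities is thus almost surely zero. So the two measures are mutually singular, and the KL divergence between them is infinite.
\end{proof}

\section{Discussion}\label{sec:disc}
\subsection{Tightness and scope of the results}
Theorems~\ref{th:reg} and~\ref{th:re} are tight up to constants, and the limit in Theorem~\ref{th:cat} is exact. A factor $\sqrt{\log n}$ remains between the two sides of Corollary~\ref{co:unif}. We have not treated the boundary case $\alpha=1$ in Corollary~\ref{co:beta}, or the range $0<s<1/(4\sqrt p)$ in Theorem~\ref{th:reg}.

Theorem~\ref{th:inf} rules out any positive lower bound on $\MER^*$ that depends only on $I(W;Y|X,Z^n)$ and on the total variation distance between the predictive and true distributions. Such a separation does need a large output space. The continuity bound of \cite{AS} states that two joint distributions on a finite space, at total variation distance at most $\delta\le1-1/|\sY|$, have conditional entropies of $Y$ that differ by at most $\delta\log(|\sY|-1)+h_2(\delta)$, where $h_2$ is the binary entropy function. Apply it to increasingly fine quantizations of $U=(X,W)$ and of its substitute from Lemma~\ref{lm:rand}. For finite $\sY$ and $\MER^*\le1-1/|\sY|$, this gives
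\[
I(W;Y|X,Z^n)\le\MER^*\log(|\sY|-1)+h_2(\MER^*).
\]

\subsection{MER vs.\ mutual information as epistemic uncertainty}
In \cite{XR}, the MER is proposed as the definition of minimum epistemic uncertainty, and the conditional mutual information is its value under the log loss. Our results show that in high dimensions the log loss can disagree with all bounded losses at once.

They also show that making the prior less informative can reduce the worst-case MER from nearly one to nearly zero. The explanation is the order of the quantifiers. For each value of $T$, some loss separates the learner from the omniscient predictor. But every loss that does so must be finely tuned to that value, and so it separates them only on a short range of signal strengths. A continuous prior puts little mass on any such range.

\section*{Appendix}
\appendix
\section{Miscellaneous lemmas}
\subsection{Proof of Lemma~\ref{lm:rand}}\label{app:rand}
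For any $U'$ generated from $V$ and any loss with values in $[0,1]$,
\[
R_\ell(Y|V)\le R_\ell(Y|U')\le R_\ell(Y|U)+\TV(P_{U,Y},P_{U',Y}).
\]
For the converse, equip the spaces $\mathsf V$, $\mathsf U$ and $\sY$ with compact metrizable topologies that generate their $\sigma$-fields. This is possible for standard Borel spaces. The set $\mathcal C$ of distributions on $\mathsf V\times\mathsf U$ with first marginal $P_V$ is convex and weakly compact. For $\nu\in\mathcal C$ and continuous $\ell:\sY\times\mathsf U\to[0,1]$, define
\[
F(\nu,\ell)=\int\E[\ell(Y,u)|V=v]\,\nu({\rm d}v,{\rm d}u)-\E[\ell(Y,U)].
\]
This function is affine in each argument, and continuous in $\ell$ for the uniform norm. It is also continuous in $\nu$. To see this, approximate $\ell$ uniformly by finite sums of products $f(y)g(u)$ of continuous functions. Then approximate each $\E[f(Y)|V=\cdot\,]$ in $L^1(P_V)$ by a continuous function. Both errors are uniform over $\mathcal C$.

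The minimax theorem \cite{Sion} now gives $\min_\nu\sup_\ell F=\sup_\ell\min_\nu F$. The left side is the minimum total variation distance in the statement. On the right side, $\min_\nu F(\nu,\ell)\le R_\ell(Y|V)-R_\ell(Y|U)$, because $\mathcal C$ contains all deterministic decision rules and $\E[\ell(Y,U)]\ge R_\ell(Y|U)$. So the right side is at most $\Delta(V;U)$.\qed

\subsection{Uniform posterior concentration}\label{app:conc}
The following is a standard prior-mass argument; see \cite{Zhang} for general versions.
\begin{lemma}\label{lm:conc}
In the one-coordinate model of Section~\ref{sec:cat}, $\E[\|\wh\Theta-\theta\|^2\,|\,\Theta=\theta]\le C\eps_n^2$ for all $n\ge1$, $t\in[t_0,t_1]$ and $\theta\in{\rm supp}\,G$.
\end{lemma}
\begin{proof}
Let $\wh P$ be the empirical distribution of $V$, and let $F(\theta')=n\KL(\wh P\|K_{t,\theta'})$. The posterior $\nu$ is proportional to $e^{-F}G$. Hence, for every $h>0$,
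\[
\int F\,{\rm d}\nu\le\int F\,{\rm d}\nu+\KL(\nu\|G)=-\log\int e^{-F}{\rm d}G\le\log\frac1{g(h)}+\sup_{\|\theta'-\theta\|\le h}F(\theta').
\]
By \eqref{eq:klquad}, this implies
\[
\int\|\wh P-K_{t,\theta'}\|^2\,\nu({\rm d}\theta')\le\frac2n\log\frac1{g(h)}+\frac4\kappa\big(\|\wh P-K_{t,\theta}\|^2+h^2\big).
\]
Now use $t_0\|\theta'-\theta\|\le\|\wh P-K_{t,\theta'}\|+\|\wh P-K_{t,\theta}\|$ and $\E[\|\wh P-K_{t,\theta}\|^2\,|\,\Theta=\theta]\le1/n$. Jensen's inequality and minimization over $h$, as in \eqref{eq:epsn}, give the claim.
\end{proof}

\end{document}
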